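# Inference on the slope of a failure rate at all times and bandwidths: a finite-sample bound and an integral test

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the local linear estimator of the derivative of the failure rate in Aalen's multiplicative intensity model. Gámiz et al. showed that it is asymptotically normal at one time and one bandwidth. For a class of continuous kernels that includes the Epanechnikov kernel, we construct likelihood ratio confidence intervals for the smoothed derivative. They hold simultaneously at all times and all bandwidths up to half the observation period, for every sample size, every rate and every predictable exposure.

Suppose next that the intensity is of exact order $n$, and that the integrated exposure and intensity obey a law of large numbers. Use a threshold $x_j$ at bandwidths of order $2^{-j}$. The largest excess of the log likelihood ratio over its threshold then converges to its Gaussian counterpart whenever $\sum_j2^jx_j^2e^{-x_j}<\infty$. For kernels that vanish like a power at the ends of their support, this condition cannot be weakened. If the series diverges, an exposure of the form $n(1+o(1))$ that reacts to past failures can send the largest excess to infinity. This happens even for some thresholds at which the Gaussian counterpart is finite.

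**Keywords:** ROCOF; Aalen model; SiZer; Multiscale inference; Dual likelihood.
**2010 MSC:** 62G15, 62N05, 60G55

## Nomenclature

| | |
|---|---|
| ROCOF | Rate of occurrence of failures |
| SiZer | Significant zero crossing of derivatives |
| $N(I)$ | Number of failures in the interval $I$ |
| $\mathrm{TV}(f)$ | Total variation of $f$ on $\mathbb R$ |
| $\mathcal D_j$ | Level $j$ of scale space, $[0,T]\times(T2^{-j-1},T2^{-j}]$, for $j\ge1$ |
| $\mathcal D$ | Union of the levels, $[0,T]\times(0,T/2]$ |
| $\xrightarrow{P}$, $\xrightarrow{D}$ | Convergence in probability and in distribution |

## 1. INTRODUCTION

Maintenance decisions for a repairable system depend on where its ROCOF rises and where it falls. A standard model for the failures is that of Aalen [1], in which the intensity is an unknown rate $\alpha$ multiplied by an observed exposure $Y$. The exposure may depend on the past. Machines are withdrawn, or their load is changed, because of the failures already seen.

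Gámiz, López-Montoya, Martínez-Miranda and Raya-Miranda [2] extended the SiZer map of Chaudhuri and Marron [3] to this model. The map shows, for every time $t$ and bandwidth $h$, whether the local linear estimate of $\alpha'(t)$ differs significantly from zero. It is supported by their Theorem 1, a bias bound and a normal limit at a single $t$ along a single sequence of bandwidths. Besides a symmetric kernel, that theorem assumes that $h\to0$, $nh^3\to\infty$, $\alpha$ is twice continuously differentiable, and $Y/n$ converges uniformly in probability to a positive smooth function. A map, however, is read at all $(t,h)$ together. In [2] this is handled by an approximation with independent blocks.

Other normal limits for kernel estimators in Aalen's model are also pointwise [4–7]. Bands are available for a hazard rate under random censoring [8]. For SiZer there are weak limits over a fixed range of bandwidths [9] and critical values from Gaussian extreme value theory [10,11].

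Thresholds that depend on the scale were developed by Dümbgen and Spokoiny [12]. The closest finite-sample result is that of Dümbgen and Walther [13], who use spacings to locate increases and decreases of a density or failure rate from an independent uncensored sample. Rivera and Walther [14] scan a Poisson process with likelihood ratios. Multiscale Gaussian approximations for independent data in [15] and [16] need windows with more than $\log^3n$ and $\log^{12}n$ observations, respectively. Köhne and Mies [17] remove the lower limit on the window and allow dependent sub-Gaussian noise. They use a multiplicative calibration and obtain convergence in the upper part of the distribution. We know of no result over all scales that allows a predictable exposure.

This paper gives three such results for the estimator of [2], with kernels satisfying condition K1 below.

1. Theorem 1 is a finite-sample bound over all times and bandwidths. It makes no assumption on $\alpha$, $Y$ or the sample size beyond the model itself.
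2. Theorem 2(i) is a Gaussian limit for the whole map, with no lower limit on the bandwidth. It needs an intensity of exact order $n$, a law of large numbers with no rate, and the convergence of a series formed from the thresholds.
3. Theorem 2(ii) shows that the series condition is necessary over this class of models, for kernels that vanish like a power. The condition is stricter than Gaussian theory suggests. Over bandwidths $h\ge h_n$, with $h_n\to0$ not too fast, the worst-case maximum of the log likelihood ratio is $\log(T/h_n)+2\log\log(T/h_n)$ up to a bounded term. In the Gaussian limit the coefficient of the second term is at most $1/2$.

We also correct the order of the bias stated in [2].

Our statistic is a truncated form of Mykland's dual likelihood ratio [18]. Likelihood ratio martingales are used in [19] for time-uniform inference on a cumulative Poisson intensity. Our lower bound uses a change of measure, as is customary for scan statistics [20]. It is related to the inflation of likelihood ratio tails by optional stopping [21]. The model for a series criterion of this type is the theorem of Chung, Erdős and Sirao [22] on the Brownian modulus of continuity.

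Section 2 defines the statistic and gives the finite-sample bound. Section 3 contains the limit law and its converse. Section 4 applies both to SiZer, and Section 5 concludes. Proofs are in the appendices.

## 2. THE LOCAL LINEAR SLOPE AND ITS LIKELIHOOD RATIO

### 2.1. Model and estimator

Let $N$ be a counting process on $[0,T]$ with intensity $\lambda=\alpha Y$. Here $\alpha\ge0$ is deterministic and $Y\ge0$ is predictable. Both $Y$ and $\lambda$ have integrable paths. When several systems are observed, $N$ and $Y$ are the totals. Put $\Lambda(s)=\int_0^s\lambda$ and $M=N-\Lambda$. The measures $dN$, $d\Lambda$ and $Y\,ds$ are zero outside $[0,T]$.

The estimator does not change if the kernel is multiplied by a constant, so we take $\max K=1$. We assume K1 throughout, and K2 only where stated.

*K1.* $K$ is symmetric, positive on $(-1,1)$ and zero elsewhere. It is absolutely continuous on $\mathbb R$, and $K'$ has bounded variation.

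*K2.* For some $\kappa>0$, the ratio $K(u)/(1-u)^\kappa$ has a positive finite limit as $u\uparrow1$.

The Epanechnikov, triangular and biweight kernels satisfy both conditions. The uniform kernel is excluded.

Write $K_h=K(\cdot/h)/h$ and $a_i=\int(s-t)^iK_h(s-t)Y(s)\,ds$. The estimator of [2] is

$$
\widehat\alpha'_h(t)=\int w\,dN,\qquad w(s)=w_{t,h}(s)=\frac{a_0(s-t)-a_1}{a_0a_2-a_1^2}\,K_h(s-t). \tag{1}
$$

Its error is $V+B$, where

$$
V=\int w\,dM,\qquad B=\alpha'_h(t)-\alpha'(t),\qquad \alpha'_h(t)=\int w\,\alpha Y\,ds .
$$

As usual in scale space inference, the target is the smoothed derivative $\alpha'_h(t)$, which exists even if $\alpha'$ does not. The weight $w$ is not predictable, since it depends on $Y$ throughout the window $[t-h,t+h]$.

Define

$$
\widehat\sigma^2=\int w^2dN,\qquad b=\frac{a_0+|a_1|/h}{a_0a_2-a_1^2}.
$$

The first is the continuous-time form of the variance estimate in [2]. The second satisfies $|w|\le b$. The log likelihood ratio for a candidate value $\theta$ is

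$$
\ell(t,h;\theta)=\max_{|\beta|\le1/(2b)}\Big\{\int\log(1+\beta w)\,dN-\beta\theta\Big\}. \tag{2}
$$

It is convex in $\theta$ and vanishes at $\widehat\alpha'_h(t)$. We write $\ell(t,h)$ for its value at $\theta=\alpha'_h(t)$. For every $y>0$,

$$
\ell(t,h;\theta)\le y\quad\Longrightarrow\quad|\widehat\alpha'_h(t)-\theta|\le\widehat\sigma\sqrt{2y}+2by . \tag{3}
$$

To see this, use $\log(1+z)\ge z-z^2/\{2(1-|z|)\}$ and take $1/|\beta|=2b+\widehat\sigma/\sqrt{2y}$.

The denominator in (1) vanishes only if the window contains no exposure. Nothing is estimated at such a pair $(t,h)$, and we omit it from all statements. We set $V/\widehat\sigma=0$ when $\widehat\sigma=0$.

### 2.2. The bias

**Proposition 1.**

*(i) For every exposure, $\alpha'_h(t)\le0$ if $\alpha$ is nonincreasing on the window, and $\alpha'_h(t)\ge0$ if it is nondecreasing there. If $\alpha$ is absolutely continuous, then $\alpha'_h(t)$ is an average of $\alpha'$ with respect to a probability density on the window.*

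*(ii) Under the assumptions of Theorem 1 of [2], $B=o_P(h)$ for $0<t<T$. For every $\epsilon>0$ there is a model satisfying those assumptions in which $B=ch^{1+\epsilon}$ for small $h$, with $c>0$.*

Thus the order $o_P(h^2)$ stated in [2] must be replaced by $o_P(h)$.

### 2.3. A finite-sample bound

Fix any number $n>0$ in advance. The number of systems is a natural choice. For $(t,h)\in\mathcal D_j$ and $x\ge4$, define

$$
m=x+N[t-3h,t+3h],\qquad \rho=\frac{m}{x+\widehat\sigma^2/b^2},\qquad l=\Big\lceil\log\frac{m}{x+n2^{-j}}\Big\rceil,
$$

$$
\Delta_x(t,h)=3\log\rho+2\log(1+|l|). \tag{4}
$$

The correction $\Delta_x$ is nonnegative and is computed from the data. It is large only when the failures are very unevenly spread around $t$, or when their number is far from $n2^{-j}$.

Let $D$ be the largest total variation among the six functions $\psi$, $\psi'$ and $u\psi'(u)$, where $\psi(u)=K(u)$ or $\psi(u)=uK(u)$.

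**Theorem 1.** *Assume K1 and put $C_K=2\cdot10^{12}D^4$. For every rate $\alpha$, every predictable exposure $Y$, every $j\ge1$ and every $x\ge4$,*

$$
P\big\{\ell(t,h)>x+\Delta_x(t,h)\ \text{for some }(t,h)\in\mathcal D_j\big\}\le C_K\,2^jx^2e^{-x}. \tag{5}
$$

Now choose thresholds $x_j\ge4$, put $x(h)=x_j$ on level $j$, and let

$$
\Sigma=\sum_{j\ge1}2^jx_j^2e^{-x_j}. \tag{6}
$$

By (3) and (5), with probability at least $1-C_K\Sigma$,

$$
|V(t,h)|\le\widehat\sigma\sqrt{2y}+2by\quad\text{for all }(t,h)\in\mathcal D,\qquad y=x(h)+\Delta_{x(h)}(t,h). \tag{7}
$$

We have not tried to make $C_K$ small. The dependence on $j$ and $x$ in (5), on the other hand, is sharp, as the next section shows.

## 3. THE LIMIT LAW OVER ALL BANDWIDTHS AND THE EFFECT OF FEEDBACK

Consider a sequence of models indexed by $n$, in which $\alpha$ may also depend on $n$. We use two conditions.

*B1.* There are constants $0<c_1\le c_2$ such that $P\{c_1n\le\lambda(s)\le c_2n\text{ for all }s\in[0,T]\}\to1$.

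*B2.* There are positive integrable deterministic functions $\gamma$ and $\mu$ such that, for every $s\in[0,T]$,

$$
n^{-1}\int_0^sY\xrightarrow{P}\int_0^s\gamma,\qquad n^{-1}\Lambda(s)\xrightarrow{P}\int_0^s\mu .
$$

If $\alpha>0$ on $[0,T]$, the assumptions of [2] imply both conditions, with $\mu=\alpha\gamma$. The conditions themselves require neither smoothness nor pointwise convergence of $Y/n$.

Let $W$ be a Brownian motion. With all integrals taken over $[0,T]$, put

$$
c_{t,h}=\frac{\int sK_h(s-t)\gamma(s)\,ds}{\int K_h(s-t)\gamma(s)\,ds},\qquad f_{t,h}(s)=(s-c_{t,h})K\Big(\frac{s-t}h\Big),\qquad Z(t,h)=\frac{\int f_{t,h}\sqrt\mu\,dW}{(\int f_{t,h}^2\,\mu)^{1/2}} .
$$

The largest excess over the thresholds, and its Gaussian counterpart, are

$$
S_n=\sup_{\mathcal D}\{\ell(t,h)-x(h)\},\qquad S=\sup_{\mathcal D}\{Z(t,h)^2/2-x(h)\}.
$$

We also treat the studentized error used in [2]. Given $h_n\to0$ with $nh_n/\log^3n\to\infty$, let

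$$
\widetilde S_n=\sup_{(t,h)\in\mathcal D,\ h\ge h_n}\{V^2/(2\widehat\sigma^2)-x(h)\}.
$$

**Theorem 2.** *Assume K1, and let $x_j\ge4$ be any sequence of thresholds.*

*(i) Suppose that $\Sigma<\infty$. Then in every sequence of models satisfying B1 and B2,*

$$
S_n\xrightarrow{D}S\qquad\text{and}\qquad\widetilde S_n\xrightarrow{D}S .
$$

*The limit is finite and has a continuous distribution function.*

*(ii) Suppose that $\Sigma=\infty$ and K2 holds. Then there are models with $\alpha\equiv1$ and $\sup_s|Y(s)/n-1|\le\eta_n$, for constants $\eta_n\to0$, in which $S_n\xrightarrow{P}\infty$ and $\widetilde S_n\xrightarrow{P}\infty$.*

The models in (ii) satisfy B1 and B2, and also the conditions imposed on $\alpha$ and $Y$ in Theorem 1 of [2]. Their exposure reacts to the pooled failure history, so they are not sums of independent systems.

For a single threshold the result takes the following form.

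**Corollary 1.** *Assume K1. Let $h_n\to0$ and $z_n=\log(T/h_n)$, and suppose only that $nh_n/z_n\to\infty$. Under B1,*

$$
\sup_{t,\ h\ge h_n}\ell(t,h)\le z_n+2\log z_n+O_P(1).
$$

*If K2 holds, then for every sequence $\omega_n\to\infty$ there are models as in Theorem 2(ii) in which this supremum exceeds $z_n+2\log z_n-\omega_n$ with probability tending to one.*

**Remark (comparison with the Gaussian field).** Take $\gamma=\mu=1$. Each level splits into $2^{j+1}$ squares of side $T2^{-j-1}$. On each square $Z$ has unit variance and is Lipschitz in $L^2$ as a function of $2^j(t,h)$, uniformly in $j$. Its covering numbers on a square are therefore $O(\epsilon^{-2})$. For such a field, Theorem 2.4 of Talagrand [23] bounds the probability of exceeding a large value $z$ by $Cze^{-z^2/2}$. Hence

$$
P\Big\{\sup_{\mathcal D_j}Z^2/2>x\Big\}\le C\,2^jx^{1/2}e^{-x}.
$$

Consider $x_j=j\log2+a\log j+4$. Then $S$ is finite for every $a>3/2$, but $\Sigma$ is finite only for $a>3$. For $3/2<a\le3$, critical values that are exact for the Gaussian field can thus have asymptotic coverage zero.

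Similarly, the Gaussian maximum in Corollary 1 is at most $z_n+\frac12\log z_n+O_P(1)$. The extra factor $x^{3/2}$ in (5) is the cost of letting the exposure react to the failures.

## 4. SIMULTANEOUS INTERVALS FOR SIZER

Given critical values $y(t,h)$, define the intervals

$$
\mathcal I(t,h)=\{\theta:\ell(t,h;\theta)\le y(t,h)\}.
$$

Mark $(t,h)$ as increasing if $\mathcal I(t,h)\subset(0,\infty)$, and as decreasing if $\mathcal I(t,h)\subset(-\infty,0)$.

Suppose all the intervals cover their targets. By Proposition 1, $\alpha$ then has an increase in every window marked increasing and a decrease in every window marked decreasing. In particular, $k+1$ disjoint windows with alternating marks establish at least $k$ changes of trend, whatever their bandwidths. There are two ways to obtain simultaneous coverage $1-p$.

**Finite samples.** Take $x_j=j\log2+4\log j+q$, with $q\ge4$ so large that $C_K\Sigma\le p$. Take $y(t,h)$ as in (7). By Theorem 1, the coverage is at least $1-p$ in every model. Under B1 the correction (4) stays bounded, by Lemma B.1 below. It follows from (3) and (B.1) that the half-length is at most

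$$
(1+o_P(1))\,\widehat\sigma\sqrt{2\log(T/h)}
$$

when $h\to0$ and $nh/\log(T/h)\to\infty$.

**Large samples.** We use a smoothed Poisson bootstrap, in the spirit of Cowling et al. [24]. Divide $[0,T]$ into $2^{\lfloor(\log_2n)/2\rfloor}$ equal bins, and let $\lambda^*$ equal $N(I)/|I|$ on each bin $I$. Given the data, draw a Poisson process $N^*$ with intensity $\lambda^*$. Compute $S_n^*$ from $N^*$, using the original weights $w$ and the values $\theta=\int w\lambda^*$. Let $q^*$ be the conditional $(1-p)$-quantile of $S_n^*$.

**Corollary 2.** *Assume K1, B1, B2 and $\Sigma<\infty$, and let $0<p<1$. With $y(t,h)=x(h)+q^*$,*

$$
P\{\alpha'_h(t)\in\mathcal I(t,h)\text{ for all }(t,h)\in\mathcal D\}\to1-p .
$$

Neither construction needs independent blocks or a minimum effective sample size.

## 5. CONCLUDING REMARKS

The pointwise theorem of [2] has been extended to the whole of scale space, both as a finite-sample bound and as a limit law. Under K1 and K2, the series (6) decides exactly which thresholds give the Gaussian limit in all models satisfying B1 and B2.

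Some limitations remain. Our condition on the kernel is stronger than that of [2]. The limit law needs an intensity bounded away from zero, although Theorem 1 does not. The constant $C_K$ is large, so the bootstrap intervals are the natural choice in applications. Finally, we do not claim that the series condition is necessary when the systems are independent.

## Appendix A. PROOFS OF PROPOSITION 1 AND THEOREM 1

**Proof of Proposition 1.** From (1), $\int wY=0$ and $\int sw(s)Y(s)\,ds=1$. The weight changes sign once, from negative to positive, at $\widehat c=t+a_1/a_0$. The identity $\alpha'_h(t)=\int\{\alpha-\alpha(\widehat c)\}wY$ then gives the statements about signs.

The function $\omega(s)=\int_s^TwY$ is nonnegative, is supported in the window, and has integral one. Integration by parts gives $\alpha'_h(t)=\int\alpha'\omega$. This proves (i).

Under the assumptions of [2], $a_i=nh^i\{\gamma(t)\int u^iK+o_P(1)\}$ and $\int|w|Y=O_P(1/h)$. Taylor's formula and the symmetry of $K$ give

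$$
B=\frac{\alpha''(t)}2\,\frac{a_0a_3-a_1a_2}{a_0a_2-a_1^2}+o(h^2)\,O_P(1/h)=o_P(h).
$$

For $Y\equiv n$ and $\alpha(s)=1+(s-t)_+^{2+\epsilon}$, we get $B=h^{1+\epsilon}\int_0^1u^{3+\epsilon}K\big/\int u^2K$. ∎

For Theorem 1 we use the exponential martingale of a counting process. For a function $g>-1$, put

$$
L(g)=\int\log(1+g)\,dN-\int g\,d\Lambda .
$$

If $G$ is predictable, bounded, and bounded away from $-1$, then $e^{L(G)}$ is the terminal value of the stochastic exponential of $\int G\,dM$. This exponential is a nonnegative local martingale [25, Chapter II]. Therefore

$$
P\{L(G)\ge y\}\le e^{-y}. \tag{A.1}
$$

Probabilities below are outer probabilities where necessary.

**Lemma A.1.** *Let $J$ be a fixed interval, $m_0\ge4$ and $\delta=1/(4\sqrt{m_0})$. Let $g_0$ be a deterministic, absolutely continuous function on $\mathbb R$, supported in $J$, with $|g_0|\le1/2$. Let $\mathcal G$ consist of all functions $g$ with the same properties and with $\mathrm{TV}(g-g_0)\le\delta$. Then*

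$$
P\{N(J)\le m_0\ \text{and}\ L(g)\ge y\text{ for some }g\in\mathcal G\}\le24e^{-y}.
$$

*Proof.* Put $U(s)=\int_{J\cap[0,s]}\{dN/(1+g_0)-d\Lambda\}$. Concavity of the logarithm and integration by parts give

$$
L(g)\le L(g_0)+\int(g-g_0)\,dU\le L(g_0)+\delta\sup|U| .
$$

For a sign $\epsilon=\pm1$ and an integer $i\ge0$, define

$$
\tau=T\wedge\inf\{s\ge0:\epsilon\delta U(s)\ge i\},\qquad G_{\epsilon,i}=g_0+2\epsilon\delta\,1_{J\cap[0,\tau]} .
$$

The process $G_{\epsilon,i}$ is predictable and is at least $-3/4$. Apply $\log(1+z)\ge z-z^2$ to $z=2\epsilon\delta/(1+g_0)$, noting that $|z|\le4\delta\le1/2$. On the event $N(J)\le m_0$ this gives

$$
L(G_{\epsilon,i})\ge L(g_0)+2\epsilon\delta U(\tau)-1 .
$$

Take $i=\max\{0,\lceil\delta\sup|U|\rceil-1\}$. Then $\delta\sup|U|\le i+1$, and $\epsilon\delta U(\tau)\ge i$ for one of the two signs. Hence $L(g)\ge y$ implies $L(G_{\epsilon,i})\ge y+i-2$ for some pair $(\epsilon,i)$. By (A.1), the probability is at most $2\sum_{i\ge0}e^{-y-i+2}\le24e^{-y}$. ∎

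Now consider the four-parameter family

$$
g(s)=(\beta_0+\beta_1u)K(u),\qquad u=(s-t)/h,\qquad \|g\|:=|\beta_0|+|\beta_1| . \tag{A.2}
$$

For every exposure, $\beta w_{t,h}$ belongs to this family and $\|\beta w_{t,h}\|=|\beta|b$. Also, $\ell(t,h)$ is the maximum of $L(\beta w)$ over $|\beta|b\le1/2$. By working with the whole family we avoid the fact that $w$ is not predictable.

**Lemma A.2.** *Let $m_0\ge4$ and $v\ge1$. With probability at least $1-48(25D)^42^jv^2e^{-y}$, there is no $g$ of the form (A.2) such that*

$$
(t,h)\in\mathcal D_j,\qquad\|g\|\le\tfrac12,\qquad m_0\|g\|^2\le v,\qquad N[t-3h,t+3h]\le m_0,\qquad L(g)\ge y .
$$

*Proof.* Split $\mathcal D_j$ into $2^{j+1}$ squares of side $T2^{-j-1}$. For one square, let $J$ be the union of its closed windows. Then $J\subset[t-3h,t+3h]$ for every $(t,h)$ in the square.

For $\psi=K$ and $\psi=uK$,

$$
\mathrm{TV}\Big\{\psi\Big(\frac{\cdot-t}h\Big)-\psi\Big(\frac{\cdot-t'}{h'}\Big)\Big\}\le D\,\frac{|t-t'|+|h-h'|}{\min(h,h')} .
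$$

This follows from the inequality $\|f(\cdot+z)-f\|_1\le|z|\,\mathrm{TV}(f)$. For the change in $t$, apply it to $\psi'$. For the change in $h$, apply it to $u\psi'(u)$ in the variable $\log|u|$, on each half-line.

Put $r=\min\{1/2,\sqrt{v/m_0}\}$ and $k=\lceil24D\sqrt v\rceil\le25D\sqrt v$. Divide both sides of the square, and the range $[-r,r]$ of each of $\beta_0$ and $\beta_1$, into $k$ equal parts. Two functions with $\|g\|\le r$ whose parameters lie in the same one of these $k^4$ boxes differ in total variation by at most $6Dr/k\le1/(4\sqrt{m_0})$. Choose one such function $g_0$ in each box that contains one. Now apply Lemma A.1 and sum over boxes and squares. ∎

**Proof of Theorem 1.** Suppose that $\ell(t,h)>x+\Delta_x(t,h)$ at some $(t,h)\in\mathcal D_j$. Since $|w|\le b$, we have $\rho\ge1$. Put

$$
i=\lfloor\log\rho\rfloor\ge0,\qquad y=x+3i+2\log(1+|l|),\qquad m_0=e^l(x+n2^{-j}).
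$$

Then $\ell(t,h)>y$ and $4\le m\le m_0<em$.

The function $F(\beta)=L(\beta w)$ satisfies $F(0)=0$ and $F''\le-4\widehat\sigma^2/9$ on $|\beta|b\le1/2$. Let $\beta$ be the solution of $F(\beta)=y$ nearest to zero. Then $\beta F'(\beta)\ge0$, so Taylor's formula gives

$$
0=F(0)\le y-\tfrac29\beta^2\widehat\sigma^2 .
$$

For $g=\beta w$ it follows that

$$
m_0\|g\|^2\le e\rho\,(x\beta^2b^2+\beta^2\widehat\sigma^2)\le e\rho\,(x/4+9y/2)\le5e^{i+2}y .
$$

Thus the event excluded in Lemma A.2 occurs with $v=5e^{i+2}y$. The numbers $m_0$, $v$ and $y$ are deterministic functions of $(i,l)$.

Since $y\le x(1+i)\{1+\log(1+|l|)\}$, summing over $(i,l)$ bounds the probability in (5) by

$$
48(25D)^4\cdot25e^4\cdot2^jx^2e^{-x}\sum_{i\ge0}(1+i)^2e^{-i}\sum_{l\in\mathbb Z}\frac{\{1+\log(1+|l|)\}^2}{(1+|l|)^2}.
$$

The two sums are less than $5.5$ and $10.1$, respectively. This gives (5). ∎

## Appendix B. PROOFS OF THEOREM 2(i) AND COROLLARY 2

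In this appendix, the positive constants $c$ and $C$ depend only on $K$, $T$, $c_1$ and $c_2$.

**Lemma B.1.** *Under B1 there are events $\Omega_n$, with $P(\Omega_n)\to1$, and a constant $\Delta_0$ with the following properties. On $\Omega_n$, for all $j$ and all $(t,h)\in\mathcal D_j$,*

$$
\widehat\sigma^2/b^2\ge cn2^{-j}-Cj,\qquad\text{and}\qquad\Delta_x(t,h)\le\Delta_0\ \text{ whenever }x\ge\max(4,j/2). \tag{B.1}
$$

*Moreover, for all $j\ge1$ and $x\ge4$,*

$$
P\Big(\Omega_n\cap\Big\{\sup_{\mathcal D_j}\ell>x\Big\}\Big)\le C\,2^jx^2e^{-x}. \tag{B.2}
$$

*Proof.* Let $\Omega_n$ be the event that the bounds in B1 hold and that, for every dyadic subinterval $I$ of $[0,T]$, of length $T2^{-i}$,

$$
\max\{L(1_I),\,L(-1_I/2)\}\le i+c_1Tn2^{-i}/4 .
$$

By (A.1), the last requirement fails with probability at most $2\sum_{i\ge0}(2/e)^i\exp(-c_1Tn2^{-i}/4)$. This tends to zero by dominated convergence. On $\Omega_n$,

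$$
cn2^{-i}-Ci\le N(I)\le C(n2^{-i}+i). \tag{B.3}
$$

The function $w/b$ has the form (A.2) with $\|w/b\|=1$. At least one of the intervals $[t-h/2,t]$ and $[t,t+h/2]$ lies in $[0,T]$. On that interval $K(u)\ge c$, and $|\beta_0+\beta_1u|\ge1/10$ on a subinterval of length $h/10$. This subinterval contains a dyadic interval of length at least $c2^{-j}$. So (B.3) gives the first bound in (B.1).

Let $x\ge\max(4,j/2)$. That bound, the inequality $\widehat\sigma^2\ge0$, and (B.3) give

$$
c(x+n2^{-j})\le x+\widehat\sigma^2/b^2\le m\le C(x+n2^{-j}).
$$

Hence $\Delta_x\le\Delta_0$ for a constant $\Delta_0$.

For $x\ge\max(4,j/2)+\Delta_0$, (B.2) follows from Theorem 1 applied at $x-\Delta_0$. For smaller $x$, the right side of (B.2) exceeds one once $C$ is large enough. ∎

**Lemma B.2.** *Assume B1 and $nh_n/\log^3n\to\infty$, where $h_n$ may be constant. Then*

$$
\sup_{t,\ h\ge h_n}\big|\ell-V^2/(2\widehat\sigma^2)\big|\xrightarrow{P}0 .
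$$

*Proof.* Put $Z_n=V/\widehat\sigma$ and $\epsilon=b/\widehat\sigma$. By Lemma B.1, with probability tending to one, $\epsilon\le C(nh_n)^{-1/2}$ and $\ell\le2\log n$ for all $h\ge h_n$. Then (3) gives $|Z_n|\le3\sqrt{\log n}$. Hence $\epsilon(|Z_n|+|Z_n|^3)\to0$ uniformly.

Write $z=\beta\widehat\sigma$. Expansion of the logarithm gives

$$
|L(\beta w)-zZ_n+z^2/2|\le\epsilon|z|^3\qquad\text{for }|z|\le1/(2\epsilon).
$$

If $\epsilon|Z_n|\le1/16$, then $L(\beta w)\le0$ at $z=\pm4Z_n$. By concavity, the maximum is attained in $|z|\le4|Z_n|$. Therefore $|\ell-Z_n^2/2|\le64\epsilon|Z_n|^3$. ∎

**Proof of Theorem 2(i).** We first treat finitely many levels. The martingale $n^{-1/2}M$ has jumps of size $n^{-1/2}$ and predictable variation $\Lambda/n$. By B2 and Rebolledo's theorem [25, Theorem II.5.1], it converges weakly to $\int\sqrt\mu\,dW$. Consequently, $N/n$ converges uniformly in probability to $\int\mu$. By monotonicity, the limits in B2 are also uniform in $s$.

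Fix $k$ and restrict attention to $\mathcal D_1\cup\dots\cup\mathcal D_k$. The weight $w$ is a positive multiple of $\widehat f(s)=(s-\widehat c)K((s-t)/h)$. Integration by parts shows that, uniformly in $(t,h)$ and in probability,

$$
\widehat c-c_{t,h}\to0,\qquad\mathrm{TV}(\widehat f-f_{t,h})\to0,\qquad n^{-1}\int\widehat f^{\,2}dN-\int f_{t,h}^2\,\mu\to0 .
$$

Here we use that $\int K_h(s-t)\gamma$ is bounded away from zero on these levels, by positivity and compactness. The same is true of $\int f_{t,h}^2\mu$.

By integration by parts again, $X\mapsto(\int f_{t,h}\,dX)_{t,h}$ is a bounded linear map for the uniform norms. Thus $V/\widehat\sigma$ converges weakly to $Z$ in the uniform norm on these levels. Put

$$
S_{n,j}=\sup_{\mathcal D_j}\ell-x_j,\qquad S^{(j)}=\sup_{\mathcal D_j}Z^2/2-x_j .
$$

By Lemma B.2, $(S_{n,j})_{j\le k}\xrightarrow{D}(S^{(j)})_{j\le k}$.

Next we study the limit. The bound (B.2) passes to $\sup_{\mathcal D_j}Z^2/2$. Since $\Sigma<\infty$, we have $x_j\to\infty$, and the Borel–Cantelli lemma gives $S^{(j)}\to-\infty$ almost surely. So $S$ is finite and equals one of the $S^{(j)}$.

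The norm of a nonzero centred Gaussian element of a separable Banach space has no atoms [26]. We apply this to $Z$ on the closure of $\mathcal D_j$. It follows that no $S^{(j)}$ has an atom, and hence neither does $S$.

Finally, for $q\in\mathbb R$ and large $k$, (B.2) gives

$$
0\le P\Big\{\max_{j\le k}S_{n,j}\le q\Big\}-P\{S_n\le q\}\le P(\Omega_n^c)+C\sum_{j>k}2^j(x_j+q)^2e^{-x_j-q}.
$$

Letting $n\to\infty$ and then $k\to\infty$ proves $S_n\xrightarrow{D}S$.

For each $k$ and large $n$, the supremum of $\ell-x(h)$ over $h\ge h_n$ lies between $\max_{j\le k}S_{n,j}$ and $S_n$. It therefore has the same limit. By Lemma B.2, so does $\widetilde S_n$. ∎

**Proof of Corollary 2.** The proofs of Theorems 1 and 2(i) do not use the factorization $\lambda=\alpha Y$. They use only that $N$ has intensity $\lambda$, that the weights are given by (1), and that B1 and B2 hold.

By (B.3), $cn\le\lambda^*\le Cn$ on $\Omega_n$ for large $n$. Also, $n^{-1}\int_0^s\lambda^*$ interpolates $N/n$ on a grid whose mesh tends to zero, so it converges to $\int_0^s\mu$. Every subsequence therefore has a further subsequence along which, almost surely, the conditional bootstrap models satisfy B1 and B2 with the same $\gamma$ and $\mu$.

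Since $S$ has a continuous distribution function, the conditional distribution function of $S_n^*$ converges to it uniformly, in probability. So does the distribution function of $S_n$. Hence $P\{S_n\le q^*\}\to1-p$. ∎

## Appendix C. PROOFS OF THEOREM 2(ii) AND COROLLARY 1

We use Bernstein's inequality for martingales [27]. If a martingale $X$ starts at zero, has jumps bounded by $d$ and has predictable variation at most $v$, then

$$
P(|X_T|\ge z)\le2\exp\{-z^2/(2v+2dz)\}.
$$

**Lemma C.1.** *Assume K1 and K2. Let $j_n\to\infty$ and $k_n\ge j_n$, with $n2^{-k_n}/k_n\to\infty$. Let $x_j\ge4$ be thresholds, which may depend on $n$, such that*

$$
\Sigma_n=\sum_{j=j_n}^{k_n}2^jx_j^2e^{-x_j}\to\infty .
$$

*Then there are models with $\alpha\equiv1$ and $|Y/n-1|\le\eta_n\to0$ in which, with probability tending to one, $\sup_{\mathcal D_j}\ell>x_j$ for some $j\in[j_n,k_n]$.*

*Proof.* The exposure will watch the first part of each window for a fluctuation that resembles a member of the family (A.2). When it sees one, it makes small adjustments in the rest of the window. These turn that member into a multiple of $w$ and bring its log likelihood ratio just above the threshold.

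**Step 1: reductions.** By rescaling time, take $T=1$. It suffices to construct, for each fixed $\eta\in(0,1/2]$, models with $|Y/n-1|\le\eta$. A diagonal argument then gives $\eta_n\to0$. Constants $c$ and $C$ depend only on $K$, and $n$ is taken large given $\eta$.

Discard the levels with $x_j>j$, whose total contribution to $\Sigma_n$ tends to zero. Raise every $x_j<j/2$ to $j/2$. The corresponding term is then at least $(2/\sqrt e)^{j_n}$, so we still have $\Sigma_n\to\infty$. We may thus assume that $j/2\le x_j\le j$.

Keep only the levels in one residue class modulo an integer $\nu=\nu(K)$, to be fixed in Step 3. Choose the class with the largest sum, and denote that sum again by $\Sigma_n$.

**Step 2: identifying four parameters.** Let $\zeta=c_*\eta$, where $c_*>0$ is a sufficiently small constant depending on $K$. For $\vartheta\in[-\zeta,\zeta]^4$, put

$$
\psi_\vartheta(u)=\{\vartheta_1+(1+\vartheta_2)v\}K(v),\qquad v=\frac{u-\vartheta_3}{1+\vartheta_4}.
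$$

The partial derivatives at $\vartheta=0$ are $K$, $uK$, $-(uK)'$ and $-u(uK)'$.

Choose $u_0<1$ such that $K$ is not constant on $[-u_0,u_0]$. The four derivatives are linearly independent on this interval. Indeed, on separating even and odd parts, a dependence would force $(uK)'=aK$ on $(0,u_0)$. Then $K$ would be a multiple of a power of $u$ there, and hence constant, since $0<K(0)<\infty$.

There is therefore a bounded function $p:\mathbb R\to\mathbb R^4$, supported on $[-u_0,u_0]$, such that $\Phi(\vartheta)=\int p\,\psi_\vartheta$ has the identity as its derivative at zero. The map $\Phi$ is continuously differentiable, because translations and dilations act continuously on $L^1$. Since $\psi_0=uK$, the vector $\Phi(0)$ has length one. For small $c_*$ it follows that, on the cube,

$$
|\Phi(\vartheta)|\ge\tfrac34,\qquad|\Phi(\vartheta)-\Phi(\vartheta')|\ge\tfrac12|\vartheta-\vartheta'| . \tag{C.1}
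$$

**Step 3: cells.** The cells of level $j$ are the $2^{j-2}$ dyadic intervals of length $2^{2-j}$. In a cell $J$ with midpoint $s_J$, use the coordinate $u=(s-s_J)/d_j$, where $d_j=\frac34\,2^{-j}$. Define $r_j>0$ and $g_{J,\vartheta}$ by

$$
\tfrac12nd_jr_j^2\int\psi_0^2=x_j,\qquad g_{J,\vartheta}(s)=r_j\psi_\vartheta(u).
$$

Our assumptions give $\max_jr_j\to0$. Each $g_{J,\vartheta}$ is supported in $J$. It has the form (A.2), with $(t,h)\in\mathcal D_j$ and $\|g_{J,\vartheta}\|\le1/2$.

Let $\Theta_j=[-\zeta,\zeta]^4\cap Ax_j^{-1/2}\mathbb Z^4$, where $A=A(K)$ is large. Then

$$
|\Theta_j|\ge(\zeta/A)^4x_j^2 . \tag{C.2}
$$

At the time when $u=u_0$, compute

$$
X_J=\frac1{r_jd_j}\int p(u)\Big\{\frac{dN(s)}{Y(s)}-ds\Big\}.
$$

We say that $J$ *fires with label* $\vartheta\in\Theta_j$ if $|X_J-\Phi(\vartheta)|<A/(4\sqrt{x_j})$. By (C.1), the label is unique, and firing implies $|X_J|>1/2$.

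The next estimates hold for any predictable $Y$ with values in $[n/2,3n/2]$. Fix $J$ and $\vartheta$, write $g=g_{J,\vartheta}$, and let $dQ=e^{L(g)}dP$. By Girsanov's theorem, $N$ has intensity $(1+g)Y$ under $Q$.

For a cell $J'$ of level $j'$, $X_{J'}$ is under $Q$ the sum of a deterministic term and the terminal value of a martingale. The jumps and the predictable variation of each coordinate of this martingale are at most $C/x_{j'}$.

For $J'=J$, the deterministic term is $\Phi(\vartheta)$. By Chebyshev's inequality, we may fix $A$ so that

$$
Q\{J\text{ does not fire with label }\vartheta\mid\text{the history before }J\}\le\tfrac18 . \tag{C.3}
$$

For $j'\ne j$, the deterministic term has length at most

$$
C\,\frac{r_j\min(d_j,d_{j'})}{r_{j'}d_{j'}}=C\sqrt{x_j/x_{j'}}\;2^{-|j-j'|/2}\le C\sqrt{2(1+|j-j'|)}\;2^{-|j-j'|/2}.
$$

Fix $\nu$ so that this is at most $1/4$ whenever $|j-j'|\ge\nu$. Bernstein's inequality then gives $Q\{J'\text{ fires}\}\le8e^{-cj'}$. Consequently, for every time $s$,

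$$
Q\{\text{some cell of a level other than }j\text{ that contains }s\text{ fires}\}\le\epsilon_n:=8\sum_{j'\ge j_n}e^{-cj'}\to0 . \tag{C.4}
$$

**Step 4: the exposure.** For given $J$ and $\vartheta$, use the coordinate $v$ of Step 2. Define the time intervals

$$
I_k=(s_k,s_{k+1}]=\{s:1-2^{1-k}\tau<v\le1-2^{-k}\tau\},\qquad k\ge0 .
$$

Here $\tau=\tau(K)$ is small. For small $c_*$, all the $I_k$ come after the time $u=u_0$.

Let $I_k'$ and $I_k''$ be the first and last thirds of $I_k$. The values of $1-v$ on $I_k'$ are at least $5/4$ times those on $I_k''$. By K2, we may take $\tau$ and $c_*$ so small that, on $\bigcup_kI_k$,

$$
cr_j(1-v)^\kappa\le g\le Cr_j(1-v)^\kappa,\qquad\inf_{I_k'}g\ge(5/4)^{\kappa/2}\sup_{I_k''}g .
$$

For $k\ge1$, put

$$
\chi_k=\frac{\int_{I_k''}g}{\int_{I_k'}g}\,1_{I_k'}-1_{I_k''},\qquad y_k=x_j2^{-(2\kappa+1)k}.
$$

Then $|\chi_k|\le1$ and $\int g\chi_k=0$.

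Let $\phi(z)=(1+z)\log(1+z)-z$, so that $\phi(g)/g=\frac12g\{1+O(r_j)\}$. The integral $\int\phi(g)\chi_k$ equals $\int_{I_k''}g$ multiplied by the difference between the $g$-weighted means of $\phi(g)/g$ on $I_k'$ and on $I_k''$. Therefore

$$
\Gamma_k:=n\int\phi(g)\chi_k\ge cy_k,\qquad n\int_{s_k}^1g^2\le Cy_k . \tag{C.5}
$$

Let $k^*$ be the largest $k$ with $y_k\ge A_1/\eta^2$, and let $H=A_2/\eta$. The constants $A_1$ and $A_2$ depend only on $K$ and are fixed in Step 5. For large $n$ we have $k^*\ge1$.

Write $Y=n(1+\xi)$. Let $[z]_\eta$ be the point of $[-\eta,\eta]$ nearest to $z$, and let $L_s(g)$ be $L(g)$ with both integrals stopped at $s$. A cell that has fired with label $\vartheta$ proposes the following values of $\xi$ for the rest of the cell.

- On $I_0$, it proposes the constant
$$
\Big[-\Big(\int g+\int_0^{s_0}g\xi\Big)\Big/\int_{I_0}g\Big]_\eta .
$$
- On $I_k$, for $1\le k\le k^*$, it proposes $[-R_k/\Gamma_k]_\eta\,\chi_k$, where
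$$
R_k=L_{s_k}(g)+n\int_{s_k}^1\phi(g)\,ds-x_j-H .
$$
- Elsewhere it proposes zero.

At time $s$, let $\xi(s)$ be the proposal of the longest cell that contains $s$ and has fired before $s$. If there is no such cell, let $\xi(s)=0$.

Only finitely many deterministic decision times are involved. The rule therefore defines $Y$ recursively as a predictable functional of $N$, with $|Y/n-1|\le\eta$. A law $P$ under which $N$ has intensity $Y$ exists, by a change of measure from a Poisson process.

Say that $J$ *succeeds with label* $\vartheta$ if it fires with that label and

$$
\int gY=0,\qquad x_j<L(g)<x_j+2H . \tag{C.6}
$$

This event is determined by the end of $J$. In the notation of (A.2), the first condition says that $\beta_0a_0+\beta_1a_1/h=0$. So $g$ is a multiple of $w_{t,h}$, and $\ell(t,h)\ge L(g)>x_j$.

It remains to show that the probability $\pi_n$ that no cell succeeds tends to zero.

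**Step 5: success is likely under $Q$.** Fix $J$ and $\vartheta$ again. We have

$$
L_s(g)=\int_0^s\phi(g)Y+\widetilde M(s),\qquad\widetilde M(s)=\int_0^s\log(1+g)\{dN-(1+g)Y\,ds'\},
$$

and $\widetilde M$ is a $Q$-martingale that vanishes before $J$. Let $\widetilde M(I_k)$ denote its increment over $I_k$. Consider the conditions

$$
|\widetilde M(s_1)|\le\eta\Gamma_1/2,\qquad|\widetilde M(I_{k-1})|\le\eta\Gamma_k\quad(2\le k\le k^*), \tag{C.7}
$$

$$
|\widetilde M(1)-\widetilde M(s_{k^*})|<H . \tag{C.8}
$$

We apply (C.5) and Chebyshev's inequality, conditionally on the history before $J$. Condition (C.7) fails with $Q$-probability at most $C\eta^{-2}\sum_{k\le k^*}1/y_k\le C/A_1$. Condition (C.8) fails with $Q$-probability at most $Cy_{k^*}/H^2\le CA_1/A_2^2$. Fix $A_1$, and then $A_2$, so that both bounds are at most $1/8$.

Before the time $u=u_0$, the exposure in $J$ can be changed only by cells of other levels. By (C.4), Fubini's theorem and Markov's inequality, the condition

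$$
\int_{-8/3}^{u_0}|\xi|\,du\le\zeta \tag{C.9}
$$

fails with $Q$-probability at most $4\epsilon_n/\zeta$. Here $u=-8/3$ is the left end of $J$.

Suppose now that $J$ fires with label $\vartheta$, that no longer cell containing $J$ fires, and that (C.7)–(C.9) hold. Then the proposals of $J$ are the ones used. We check the two parts of (C.6).

First, $\int\psi_0=0$, so $|\int\psi_\vartheta|\le C\zeta$. Together with (C.9), this shows that the constant proposed on $I_0$ is at most $C\zeta$ in modulus before truncation. For small $c_*$ it is not truncated. Since $\int g\chi_k=0$ for every $k\ge1$, we obtain $\int gY=0$.

Second,

$$
R_1-\widetilde M(s_1)=\Big\{n\int\phi(g)-x_j\Big\}+n\int_0^{s_1}\phi(g)\xi-H .
$$

The modulus of the right side is at most $C(\zeta+r_j)x_j+H$. For small $c_*$ and large $n$, this is at most $\eta\Gamma_1/2$. Hence $|R_1|\le\eta\Gamma_1$. For $1\le k\le k^*$,

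$$
R_{k+1}=R_k+[-R_k/\Gamma_k]_\eta\,\Gamma_k+\widetilde M(I_k).
$$

By induction and (C.7), no truncation occurs and $R_{k+1}=\widetilde M(I_k)$. After $I_{k^*}$ the proposal is zero, so

$$
L(g)=x_j+H+\widetilde M(1)-\widetilde M(s_{k^*}).
$$

By (C.8), condition (C.6) holds, and $J$ succeeds with label $\vartheta$.

**Step 6: counting.** Let $E_{J,\vartheta}$ be the event on which all three of the following hold:

- no cell lying entirely to the left of $J$ succeeds;
- no longer cell containing $J$ fires;
- $J$ succeeds with label $\vartheta$.

These events are pairwise disjoint. For two disjoint cells this follows from the first requirement. For two nested cells it follows from the second. For a single cell it follows from the uniqueness of the label.

The first requirement is determined before $J$ begins. It therefore has the same probability under $Q$ as under $P$, and this probability is at least $\pi_n$. By (C.3), (C.4) and Step 5,

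$$
Q(E_{J,\vartheta})\ge\tfrac58\pi_n-\epsilon_n(1+4/\zeta).
$$

On $E_{J,\vartheta}$ we have $L(g)<x_j+2H$, so $P(E_{J,\vartheta})\ge e^{-x_j-2H}Q(E_{J,\vartheta})$. Summing over cells and labels, and using (C.2), we get

$$
1\ge\sum_{J,\vartheta}P(E_{J,\vartheta})\ge\tfrac14(\zeta/A)^4e^{-2H}\,\Sigma_n\,\big\{\tfrac58\pi_n-\epsilon_n(1+4/\zeta)\big\}_+ .
$$

For fixed $\eta$, the numbers $\zeta$ and $H$ are constants, while $\Sigma_n\to\infty$ and $\epsilon_n\to0$. Hence $\pi_n\to0$. ∎

**Proof of Theorem 2(ii).** Choose $k_n\to\infty$ so slowly that $T2^{-k_n-1}\ge h_n$ and $n2^{-k_n}/k_n\to\infty$. Since $\Sigma=\infty$, there are sequences $j_n\to\infty$ and $q_n\to\infty$ such that

$$
e^{-q_n}\sum_{j=j_n}^{k_n}2^jx_j^2e^{-x_j}\to\infty .
$$

Apply Lemma C.1 with the thresholds $x_j+q_n$. With probability tending to one, $\ell(t,h)-x(h)>q_n$ at some $(t,h)$ with $h\ge h_n$. Thus $S_n\xrightarrow{P}\infty$. By Lemma B.2, also $\widetilde S_n\xrightarrow{P}\infty$. ∎

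**Proof of Corollary 1.** Sum (B.2) over the levels with $2^j\le T/h_n$, taking $x=z_n+2\log z_n+q$. For fixed $q$ the sum is at most $Ce^{-q}(1+o(1))$. This proves the upper bound.

For the lower bound, we may assume that $\omega_n\le\log z_n$. Apply Lemma C.1 to the finest level $j$ lying entirely in $\{h\ge h_n\}$, with $x_j=z_n+2\log z_n-\omega_n$. Then $n2^{-j}/j\to\infty$ and $2^jx_j^2e^{-x_j}\ge ce^{\omega_n}\to\infty$, as the lemma requires. ∎
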